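# The Minimum Norm Completion Problem for Euclidean Distance Matrices in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Euclidean Distance Matrix, Minimum Norm Completion, Semidefinite Programming, Laplacian Systems, Lipschitz Extension.

## Abstract

Al-Homidan and Wolkowicz express the minimum Frobenius norm completion of a partial Euclidean distance matrix as $[\mathcal A^*(y)]_+$, where $y$ solves a single nonlinear equation. This equation can fail to have a solution. Their fast method applies when the equation reduces to a linear system, which they guarantee under a sign condition.

We show that neither a sign condition nor a constraint qualification is needed if a relative error $\epsilon$ is allowed. Suppose that $m$ positive squared distances, with ratios at most $U$, are given on a connected graph and can be completed. A randomized algorithm finds a multiplier $y$ and an implicitly factored Gram matrix $X$ in an expected $m(\epsilon^{-1}\log(mU))^{O(1)}$ real arithmetic operations. With high probability, $X$ matches every given entry to relative error $\epsilon$, has norm at most $1+\epsilon$ times the optimum, and agrees with $[\mathcal A^*(y)]_+$ to relative error $\epsilon$ in the Frobenius norm.

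## Contents

1. Introduction
2. Duality and Optimality Conditions
3. Minimum Norm with Averaged Constraints
4. Geometry of the Graph
5. Primal-Dual Algorithm for EDMC
6. Conclusion

## 1 Introduction

A matrix $D$ indexed by $V=\{0,1,\dots,n\}$ is a *Euclidean distance matrix* (EDM) when $D_{ij}=\|p_i-p_j\|^2$ for some points $p_0,\dots,p_n$ of a Euclidean space. Place $p_0$ at the origin and let $X\succeq0$ be the Gram matrix of the other points. Let $e_1,\dots,e_n$ be the unit vectors, $e_0=0$, and $a_{ij}=e_i-e_j$. Then $D_{ij}=a_{ij}^TXa_{ij}$.

In a completion problem we know only the entries $b_f$ on the $m$ edges of a graph $G=(V,E)$. Put
$$
\mathcal A(X)=(a_f^TXa_f)_{f\in E},\qquad \mathcal A^*(y)=\sum_{f\in E}y_fa_fa_f^T .
$$
Up to a constant factor in $\mathcal A$, the model of Al-Homidan and Wolkowicz [1] is
$$
\text{(EDMC)}\qquad \min\ \tfrac12\|X\|_F^2\quad\text{subject to}\quad \mathcal A(X)=b,\ \ X\succeq0. \tag{1.1}
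$$
Throughout, $G$ is connected, $n\ge2$, $b>0$, and $U=\max b/\min b$. When (1.1) is feasible, $X^*$ denotes its unique optimum.

The main completion theorem of [1], Theorem 5.2, states that $X^*=[\mathcal A^*(y)]_+$, where
$$
\mathcal A\big([\mathcal A^*(y)]_+\big)=b \tag{1.2}
$$
and $[\cdot]_+$ is the projection onto the semidefinite cone. If $(\mathcal A\mathcal A^*)^{-1}b\ge0$, then this vector solves (1.2), and one sparse linear system gives $X^*$ [1, Corollary 5.3]. This is the case that reaches very large problems. In general, (1.2) involves a dense spectral projection, and it need not have a solution (Example 2.1).

In this paper we give an approximate form of the theorem that holds for every feasible instance and keeps the cost nearly linear in $m$. For $0<\epsilon\le\frac12$, a randomized algorithm uses an expected $m(\epsilon^{-1}\log(nU))^{O(1)}$ real arithmetic operations. With probability at least $1-1/n$ it finds $y\in\mathbb R^m$ and an implicitly factored $X\succeq0$ with
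$$
|\mathcal A(X)-b|\le\epsilon b,\qquad \|X\|_F\le(1+\epsilon)\|X^*\|_F,\qquad \big\|X-[\mathcal A^*(y)]_+\big\|_F\le\epsilon\|X\|_F .
$$
The first inequality is entrywise. The cost does not depend on a Slater point, the singularity degree, or the size of a multiplier. See Theorem 5.3. If (1.2) has a solution, Corollary 5.4 also bounds the distance to $X^*$. The sign condition of [1] is then the case in which a certain condition number equals one.

Equations such as (1.2) arise in dual methods for semidefinite least squares, e.g. [13]. Im, Jung, Torregrosa-Belén and Wolkowicz [6] show that a root exists exactly when strong duality holds. They restore it by facial reduction and apply a semismooth Newton method. These methods, like general interior-point methods [17], work with dense matrices of order $n$. Exact completion algorithms for special patterns appear in [5, 10]. Multiplicative weights are applied to the related least distortion problem in [2], and [15] solves that problem in time $n^3\epsilon^{-7.5}$ up to logarithms. The polylogarithmic iteration bound announced in [7] for general positive semidefinite programs was withdrawn, and we do not use it. We know of no earlier nearly linear time algorithm for (1.1) on general graphs.

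Our proof uses matrix multiplicative weights [3], Laplacian factorization [9], random sketches [8, 18], and exponentially shifted clusters [14]. Lee and Padmanabhan [12] solve diagonally constrained programs by satisfying the constraints on average and then repairing them. We follow that plan, with a repair based on the extension method of Lee and Naor [11]. Sherman [16] uses metric geometry for a similar purpose in flow problems. The new steps are those that control the objective. One is a layered substitute for $[\cdot]_+$ that needs only Laplacian solves. The other is a Lipschitz extension operator whose spectral norm is at most $1+\epsilon$.

### 1.1 Outline

Section 2 gives the duality inequality that we use. Section 3 minimizes the norm when the constraints need only hold on average. Section 4 constructs the extension operator. Section 5 combines the two and proves the main theorem. Section 6 lists the limitations.

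### 1.2 Notation

We write $\langle M,N\rangle=\operatorname{tr}MN$ for symmetric matrices, and $\|\cdot\|_2$ for the spectral norm. For a function $\phi$ on $V$ and $S\subseteq V$, we put $\phi(S)=\sum_{v\in S}\phi(v)$.

A number is *moderate* if it is at most $(\epsilon^{-1}\log_2(nU))^{O(1)}$, and $\tilde O(m)$ means $m$ times a moderate number. A matrix is *fast* if we hold a representation that multiplies it, and its transpose, by a vector in time $\tilde O(m)$. Time is the expected number of real arithmetic operations, including elementary functions and random sampling.

The algorithm makes a moderate number of calls to randomized subroutines. At a moderate cost, each has failure probability at most $(nU/\epsilon)^{-c}$ for any chosen constant $c$. We take $c$ so that all calls succeed with probability at least $1-1/n$, and we argue on this event.

## 2 Duality and Optimality Conditions

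We work with interval constraints. A *system* is a list $\mathcal F$ of $\tilde O(m)$ pairs of distinct vertices, repetitions allowed, with bounds $0\le l_f\le u_f$ and $u_f>0$. Let $\mathcal B(X)=(a_f^TXa_f)_{f\in\mathcal F}$, so that $\mathcal B=\mathcal A$ when $\mathcal F=E$. Define
$$
\operatorname{err}_f(X)=\frac{\operatorname{dist}(a_f^TXa_f,[l_f,u_f])}{u_f},\qquad h(y)=\sum_f\min\{y_fl_f,\ y_fu_f\}.
$$
The function $\operatorname{err}_f$ is convex. The function $h$ is concave and positively homogeneous, hence superadditive. For $X\succeq0$, a relative change of at most $\xi$ in $a_f^TXa_f$ changes $\operatorname{err}_f(X)$ by at most
$$
\xi\,(1+\operatorname{err}_f(X)). \tag{2.1}
$$

Let $Y=[\mathcal B^*(y)]_+$. If $Z\succeq0$ and $l\le\mathcal B(Z)\le u$, then $\langle Y,Z\rangle\ge\langle\mathcal B^*(y),Z\rangle\ge h(y)$. Therefore
$$
\|Z-Y\|_F^2\le\|Z\|_F^2-2h(y)+\|Y\|_F^2. \tag{2.2}
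$$
We call $y$ a *$\mu$-certificate* if $h(y)>\mu\|Y\|_F$. Such a vector proves that every such $Z$ has $\|Z\|_F>\mu$.

If $y$ solves (1.2), then $b^Ty=\|Y\|_F^2$, and (2.2) with $l=u=b$ shows that $Y=X^*$. The existence of $y$, asserted in [1, Theorem 5.2], requires a further hypothesis.

**Example 2.1** Let $n=3$ and $(b_{01},b_{02},b_{12},b_{03},b_{13})=(1,4,1,2,1)$. These data fix every entry of $X$ except $X_{23}$. They give $x^TXx=0$ for $x=(2,-1,0)^T$. Hence $Xx=0$, and the only feasible matrix is
$$
X^*=\begin{pmatrix}1&2&1\\2&4&2\\1&2&2\end{pmatrix},
$$
of rank two. A solution of (1.2) would have $\mathcal A^*(y)=X^*-cxx^T$ for some $c\ge0$. The $(2,3)$ entry is $0$ on the left and $2$ on the right. So (1.2) has no solution.

## 3 Minimum Norm with Averaged Constraints

Fix a system, weights $\pi_f\ge0$ with $\sum_f\pi_f\le1$, and $0<\delta\le1/100$ with $1/\delta$ moderate. Put $\operatorname{err}_\pi=\sum_f\pi_f\operatorname{err}_f$. This section proves the following.

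**Proposition 3.1** *Given $\mu>0$, in time $\tilde O(m)$ we can find either a $\mu$-certificate or a fast $F$ such that $X=FF^T$ satisfies*
$$
\|X\|_F\le(1+14\delta)\mu,\qquad \operatorname{err}_\pi(X)\le2\delta .
$$

After dividing $l$, $u$ and $X$ by $\mu$, we may assume that $\mu=1$.

### 3.1 Sketching and Preconditioning

**Lemma 3.2** *Let $0<\xi\le1/2$ with $1/\xi$ moderate. Each of the following takes time $\tilde O(m)$.*

1. *For a fast $F$ with $n$ rows, estimate $\|FF^T\|_F$ and all $a_f^TFF^Ta_f$, $f\in\mathcal F$, to relative error $\xi$.*
2. *For $c\ge0$ and $B=I+\mathcal B^*(c)$, find a fast nonsingular $T$ with $B\preceq(TT^T)^{-1}\preceq(1+\xi)B$.*

**Proof.** A scaled Gaussian matrix $\Gamma$ with $O(\xi^{-2}\log(N/p))$ columns preserves the squared lengths of $N$ given row vectors to relative error $\xi$, except with probability $p$ [8]. As in [18], form $F\Gamma$ and read off the vectors $a_f^TF\Gamma$. For the norm, sketch the rows of $FF^T$.

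The matrix $B$ is obtained by deleting row and column $0$ from the Laplacian $\hat B$ of a connected weighted graph on $V$. By [9, Theorem 3.1], a connected Laplacian of order $n+1$ with $m'$ edges has an approximate Cholesky factor $C$, triangular after a permutation, with
$$
(1-\xi')\hat B\preceq CC^T\preceq(1+\xi')\hat B
$$
except with probability $2n^{-s}$. The expected time and size are $O(s^2\xi'^{-2}m'\log^3n)$.

Take $\xi'=\xi/3$. The factor has $n$ nonzero columns, all orthogonal to the vector of ones. Delete the zero column and row $0$ to get a nonsingular $C_0$. The deleted row is minus the sum of the others, so systems in $C_0$ and $C_0^T$ reduce to triangular substitution with $C$. Set $T=\sqrt{1-\xi'}\,C_0^{-T}$. ■

### 3.2 Layers

Let $s_0=0$ and $s_k=\delta(1+\delta)^{k-1}/\sqrt n$ for $1\le k\le J$, where $J$ is the first index with $s_J\ge1/\delta$. Then $J$ is moderate. Put $w_k=s_k-s_{k-1}$ and
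$$
L=\sum_f\frac{\pi_f}{u_f}\,a_fa_f^T .
$$
By Lemma 3.2 we have fast matrices $T_k$ with
$$
I+\frac{\delta^2}{s_k}L\ \preceq\ (T_kT_k^T)^{-1}\ \preceq\ (1+\delta)\Big(I+\frac{\delta^2}{s_k}L\Big). \tag{3.1}
$$
In particular, $\|T_k\|_2\le1$ and $T_k^TLT_k\preceq s_k\delta^{-2}I$.

Every $X\succeq0$ is the integral over $s>0$ of its spectral projectors for $(s,\infty)$. We imitate this formula with one preconditioned matrix for each layer $s_k$. The next two lemmas show that little is lost.

**Lemma 3.3** *Suppose that $0\preceq\Theta_k\preceq I$ and $X=\sum_kw_kT_k\Theta_kT_k^T$. Then*
$$
\tfrac12\|X\|_F^2\le\sum_kw_ks_k\operatorname{tr}\Theta_k .
$$

**Proof.** The matrix $Y_k=T_k\Theta_kT_k^T$ satisfies $0\preceq Y_k\preceq I$ and $\operatorname{tr}Y_k\le\operatorname{tr}\Theta_k$. Therefore
$$
\|X\|_F^2-\sum_kw_ks_k\operatorname{tr}\Theta_k\le\sum_kw_k\langle X-s_kI,Y_k\rangle\le\sum_kw_k\operatorname{tr}[X-s_kI]_+ .
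$$
The last sum is at most $\int_0^\infty\operatorname{tr}[X-sI]_+\,ds=\frac12\|X\|_F^2$. ■

For symmetric $N$, define
$$
\Psi(N)=\sum_kw_k\operatorname{tr}\big[T_k^TNT_k-(1+\delta)s_kI\big]_+ .
$$

**Lemma 3.4** *If $\Psi(N)<2/\delta$, then $\|[N-2\delta L]_+\|_F\le\Psi(N)+\frac12+5\delta$.*

**Proof.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $N-2\delta L$, and put $\nu_i=\lambda_i/(1+\delta)^2$. For $x$ in the span of the first $i$ eigenvectors,
$$
x^TNx\ge\lambda_i\|x\|^2+2\delta\,x^TLx .
$$
By (3.1),
$$
(1+\delta)\,x^T(T_kT_k^T)^{-1}x\le(1+\delta)^2\big(\|x\|^2+\delta^2s_k^{-1}x^TLx\big).
$$
Compare these and apply the Courant–Fischer theorem. The $i$-th eigenvalue of $T_k^TNT_k/(1+\delta)$ is at least $\min\{\nu_i,s_k/\delta\}$. Hence $\Psi(N)\ge\sum_i\psi(\nu_i)$, where
$$
\psi(\nu)=\sum_kw_k\big(\min\{\nu,s_k/\delta\}-s_k\big)_+
$$
is nonnegative and nondecreasing.

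Let $0\le\nu\le s_J$. The layers with $s_k<\delta\nu$ have total width at most $\delta\nu$. Also $s_k\le s_1+(1+\delta)s$ for $s\in(s_{k-1},s_k]$. Thus
$$
\psi(\nu)\ge\int_0^\nu\big(\nu-s_1-(1+\delta)s\big)\,ds-\delta\nu^2\ge\big(\tfrac12-2\delta\big)\nu^2-\frac{\delta}{2n},
$$
where we used $s_1\nu\le\delta\nu^2/2+s_1^2/(2\delta)$.

In particular $\psi(s_J)\ge2/\delta$, so every $\nu_i$ is less than $s_J$. Summing over $i$ gives $\Psi(N)\ge(\frac12-2\delta)\|\nu\|^2-\delta/2$. Finally,
$$
\|\lambda\|=(1+\delta)^2\|\nu\|\le\big(\tfrac12-2\delta\big)\|\nu\|^2+\frac{(1+\delta)^4}{2(1-4\delta)},
$$
and the last fraction is at most $(1+9\delta)/2$. ■

### 3.3 The Iteration

Let $g(x)=\ln(1+e^x)$ and $\sigma(x)=g'(x)=1/(1+e^{-x})$.

**Lemma 3.5** *For symmetric $M$ and $H$ with $\|H\|_2\le1$,*
$$
\operatorname{tr}g(M+H)\le\operatorname{tr}g(M)+\langle\sigma(M),H\rangle+3\|H\|_2^2\operatorname{tr}\sigma(M).
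$$

**Proof.** Work in an eigenbasis of $M+tH$, with eigenvalues $\lambda_i$. By the Daleckii–Krein formula [4, Section V.3], the second derivative of $\operatorname{tr}g(M+tH)$ is $\sum_{ij}\sigma[\lambda_i,\lambda_j]H_{ij}^2$, where the brackets denote a divided difference.

Since $0\le\sigma'\le\sigma$, we have $\sigma[\lambda_i,\lambda_j]\le\sigma(\lambda_i)+\sigma(\lambda_j)$ and $\sigma(x+1)\le e\,\sigma(x)$. For $0\le t\le1$, Weyl's inequality therefore bounds the second derivative by $2e\|H\|_2^2\operatorname{tr}\sigma(M)$. Taylor's theorem finishes the proof. ■

**Proof of Proposition 3.1.** Put
$$
\beta=\ln(ns_J^2),\qquad\eta=\delta^7/12,\qquad r=\lceil\beta/(\eta\delta)\rceil .
$$
Start with $M_{k,1}=-\beta I$. For $t=1,\dots,r$, let
$$
X_t=\sum_kw_kT_k\sigma(M_{k,t})T_k^T,\qquad c_t=\sum_kw_ks_k\operatorname{tr}\sigma(M_{k,t}).
$$
Estimate each $a_f^TX_ta_f$ to relative error $\delta^2/2$. Set $y_{t,f}=\pi_f/(\delta u_f)$ if the estimate is below $l_f$, set $y_{t,f}=-\pi_f/(\delta u_f)$ if it is above $u_f$, and set $y_{t,f}=0$ otherwise. With $N_t=\mathcal B^*(y_t)$, update
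$$
M_{k,t+1}=M_{k,t}+\eta\big(s_k^{-1}T_k^TN_tT_k-I\big).
$$
A bar will denote the average over $t=1,\dots,r$.

*The potential.* We have $-L/\delta\preceq N_t\preceq L/\delta$, so each update has spectral norm at most $2\eta\delta^{-3}$. Let $\Pi_t=\sum_kw_ks_k\operatorname{tr}g(M_{k,t})$. Lemma 3.5 and the choice of $\eta$ give
$$
\Pi_{t+1}\le\Pi_t+\eta\big(\langle N_t,X_t\rangle-(1-\delta)c_t\big).
$$
Initially $\Pi_1\le ns_J^2e^{-\beta}=1$. Since $g(x)\ge x_+$ and $\beta\le\eta r\delta$, we also have $\Pi_{r+1}\ge\eta r\,\Psi(\bar N)$. Hence
$$
\Psi(\bar N)\le\delta+\frac1r\sum_t\big(\langle N_t,X_t\rangle-(1-\delta)c_t\big). \tag{3.2}
$$

*The alternative.* If the estimates were exact, $h(y_t)-\langle N_t,X_t\rangle$ would equal $\operatorname{err}_\pi(X_t)/\delta$. Replacing a value by its estimate and back, as in (2.1), costs at most $\pi_f\delta(1+\operatorname{err}_f(X_t))$ in term $f$. So
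$$
h(y_t)-\langle N_t,X_t\rangle\ge\frac{\operatorname{err}_\pi(X_t)}{2\delta}-\delta .
$$
Insert this in (3.2), and use Lemma 3.3 and convexity. We get
$$
\Psi(\bar N)+W\le h(\bar y)+2\delta,\qquad\text{where}\quad W=\frac{1-\delta}2\|\bar X\|_F^2+\frac{\operatorname{err}_\pi(\bar X)}{2\delta}.
$$
Since $h(\bar y)\le1/\delta$, Lemma 3.4 applies. Define $y_f=\bar y_f-2\delta\pi_f/u_f$. Then $\mathcal B^*(y)=\bar N-2\delta L$ and $h(y)\ge h(\bar y)-2\delta$. Therefore
$$
h(y)-\|[\mathcal B^*(y)]_+\|_F\ge W-\tfrac12-9\delta .
$$
Thus either $y$ is a $1$-certificate, or
$$
\|\bar X\|_F\le1+10\delta,\qquad\operatorname{err}_\pi(\bar X)\le1.18\,\delta. \tag{3.3}
$$

*Implementation.* Each $M_{k,t}$ is fast, because it is determined by $T_k$ and the vector $y_1+\dots+y_{t-1}$. Its spectral norm is at most the moderate number $\gamma=\beta+2\eta r\delta^{-3}$.

The function $\sqrt\sigma$ is analytic and bounded by $1$ on the strip $|\operatorname{Im}z|<\pi/2$. By the Bernstein ellipse bound [19, Theorem 8.2], its Chebyshev interpolant of degree $d$ on $[-\gamma,\gamma]$ has error at most $4\gamma(1+1/\gamma)^{-d}$. Also $\sqrt\sigma\ge e^{-\gamma}$ on this interval. So a slightly rescaled interpolant $q$, of degree $O(\gamma^2+\gamma\log(1/\delta))$, satisfies $(1-\delta^2/8)\sigma\le q^2\le\sigma$ there.

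Let $F_t$ have the blocks $\sqrt{w_k}\,T_kq(M_{k,t})$, $k=1,\dots,J$, side by side. It is fast, and
$$
(1-\delta^2/8)X_t\preceq F_tF_t^T\preceq X_t .
$$
Lemma 3.2 now supplies the estimates used in the iteration.

Let $F=r^{-1/2}[F_1,\dots,F_r]$ and $X=FF^T$. If (3.3) holds, then $\|X\|_F\le1+10\delta$ and, by (2.1), $\operatorname{err}_\pi(X)\le1.2\delta$. Estimate $\|X\|_F$ and $\mathcal B(X)$ to relative error $\delta^2$. Return $F$ if the estimated norm is at most $1+12\delta$ and the estimated $\operatorname{err}_\pi$ is at most $1.5\delta$. In that case the stated bounds hold. Otherwise (3.3) fails, and we return the certificate $y$. ■

## 4 Geometry of the Graph

Now take a system on the edge set $E$, with $u$ proportional to $b$. Scale it so that $\min u=1$. Give edge $f$ the length $d_f=\sqrt{u_f}$, and let $\rho$ be the shortest path metric. Let $K\ge1$ be the first integer with $2^K\ge n\sqrt U$, so that $2^K$ bounds the diameter.

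### 4.1 Partitions of Unity

The following is a standard consequence of the clustering in [14]; compare [11].

**Lemma 4.1** *There are moderate $\alpha\ge1$ and $\Delta\ge K+1$ for which we can construct, in time $\tilde O(m)$, indexed families $\Phi_0,\dots,\Phi_K$ of nonzero, nonnegative functions on $V$ with the following properties.*

1. *Each family sums to $1$. The family $\Phi_0$ consists of the indicators of vertices, and $\Phi_K=\{1\}$. Each vertex lies in at most $\Delta$ supports altogether.*
2. *The support of $\phi\in\Phi_k$ is spanned by a known tree of shortest paths, each of length at most $\alpha2^k$, from a center $z_\phi$. The center for $\Phi_K$ is $0$.*
3. *For each edge $ij$, $\ \sum_{\phi\in\Phi_k}|\phi(i)-\phi(j)|\le60\,d_{ij}/2^k$.*
4. *For $k\ge1$, each closed ball of radius $2^k$ lies in the support of some $\phi\in\Phi_k$.*

**Proof.** Levels $0$ and $K$ are immediate. For another level, put $s=2^k$. Draw independent exponential variables $\theta_z$, $z\in V$, of mean $s$. Assign each $v$ to the center $z$ that maximizes $\theta_z-\rho(z,v)$. One run of Dijkstra's algorithm gives the clusters and their trees. A cluster has radius at most $\max_z\theta_z$, which is at most $\alpha s$ with high probability for a logarithmic $\alpha$.

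For every real $a$ we have $\Pr(\theta_z>a+2s)\ge e^{-2}\Pr(\theta_z>a)$. Condition on the other variables and sum over $z$. With probability at least $e^{-2}$, the maximum at $v$ exceeds all other values by more than $2s$. In that event the ball of radius $s$ about $v$ lies in one cluster.

Repeat independently $N$ times, with $N$ logarithmic. By Chernoff's bound, each $v$ has this property in at least $N/15$ repetitions. For every cluster $C$ of every repetition, define
$$
\hat\phi_C(v)=\min\{s,\rho(v,V\setminus C)\}.
$$
This function has support $C$. One further Dijkstra run per repetition computes these values. We have
$$
\sum_C\hat\phi_C(v)\ge Ns/15,\qquad\sum_C|\hat\phi_C(i)-\hat\phi_C(j)|\le2Nd_{ij}.
$$
Normalize the functions to sum to $1$. Item 3 follows from $\big\|x/\|x\|_1-x'/\|x'\|_1\big\|_1\le2\|x-x'\|_1/\|x\|_1$. ■

### 4.2 An Extension Operator of Norm Close to One

Let $0\in S\subseteq V$ and $0<\theta\le1$. Call a function $\phi$ in one of the families *light* if
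$$
\phi(0)>0\quad\text{or}\quad\phi(V\setminus S)\le\theta\,\phi(S),
$$
and *heavy* otherwise. We identify a configuration having $p_0=0$ with the matrix $P$ whose rows are $p_1,\dots,p_n$.

**Lemma 4.2** *In time $\tilde O(m)$ we can construct a fast $R\in\mathbb R^{n\times n}$ with $\|R\|_2^2\le1+\Delta\theta$ and the following property. Suppose that $\|p_v-p_{v'}\|\le\Gamma\rho(v,v')$ for all $v,v'\in S$, and let $P'=RP$. Then:*

1. *$p'_v=p_v$ unless $v$ lies in the support of a heavy function;*
2. *$\|p'_i-p'_j\|\le\Gamma(1+240\alpha K)\,d_{ij}$ for every edge $ij$.*

**Proof.** Fix a vertex $v$. Independently for each level $k$, choose $\phi_k\in\Phi_k$ with probability $\phi_k(v)$. The function $\phi_K$ is light. Select the function $\phi_k$ of lowest level such that $\phi_k,\dots,\phi_K$ are all light.

Let $\chi_\phi(v)$ be the probability of selecting $\phi$. Then $\chi_\phi\le\phi$ and $\sum_\phi\chi_\phi=1$. These probabilities are easy to compute. If $\lambda_k$ is the sum of the light functions in $\Phi_k$ and $\lambda_{-1}=0$, then
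$$
\chi_\phi=\phi\,(1-\lambda_{k-1})\prod_{k'>k}\lambda_{k'}\qquad\text{for light }\phi\in\Phi_k .
$$

For light $\phi$ with $\phi(0)>0$, put $\bar p_\phi=p_0=0$. For the other light functions, put
$$
\nu_\phi=(\chi_\phi+\theta\phi)\mathbf 1_S,\qquad\bar p_\phi=\frac1{\nu_\phi(V)}\sum_v\nu_\phi(v)p_v .
$$
Define $p'_v=\sum_\phi\chi_\phi(v)\bar p_\phi$. Then $p'_0=0$, and $P'=RP$ with
$$
R=\sum_{\phi\ \text{light},\ \phi(0)=0}\frac{\chi_\phi\nu_\phi^T}{\nu_\phi(V)} .
$$
This matrix is fast and entrywise nonnegative, with row sums at most $1$.

For each term of $R$, lightness gives
$$
\nu_\phi(V)=\chi_\phi(S)+\theta\phi(S)\ge\chi_\phi(S)+\phi(V\setminus S)\ge\chi_\phi(V).
$$
So column $v$ of $R$ sums to at most $\sum_\phi\nu_\phi(v)\le1+\Delta\theta$. The square of the spectral norm is at most the largest row sum times the largest column sum. This proves the norm bound.

If all functions that are positive at $v$ are light, then the indicator of $v$ is always selected, and $p'_v=p_v$. This is Item 1.

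For Item 2, couple the choices for $i$ and $j$, independently over the levels. By Lemma 4.1, we can make them differ at level $k$ with probability at most $30d_{ij}/2^k$. If they never differ, the same function is selected.

Otherwise let $k<K$ be the highest level at which they differ. If some common choice above level $k$ is heavy, the same function is again selected. If not, both selected functions have level at most $k+1$. Their values $\bar p_\phi$ are then convex combinations of points $p_v$, with $v\in S$ at distance at most $4\alpha2^k$ from $i$ and from $j$, respectively. The two values are therefore at most $\Gamma(d_{ij}+8\alpha2^k)$ apart. Taking expectations,
$$
\|p'_i-p'_j\|\le\Gamma d_{ij}+\sum_{k<K}\frac{30d_{ij}}{2^k}\cdot8\Gamma\alpha2^k .\qquad\blacksquare
$$

### 4.3 Auxiliary Constraints

For each function $\phi$ and each $v\notin\{0,z_\phi\}$ in its support, append the pair $(v,z_\phi)$ to the system, with bounds $0$ and $\rho(v,z_\phi)^2$. We say that $v$ *owns* this pair. Each vertex owns at most $\Delta$ pairs. These constraints are implied by the original ones, and certificates can be transferred back.

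**Lemma 4.3** *A $\mu$-certificate for the enlarged system can be converted in time $\tilde O(m)$ into a $\mu$-certificate on $E$.*

**Proof.** Replace each positive multiplier of an auxiliary pair by zero. This preserves $h(y)$ and decreases $\mathcal B^*(y)$ in the semidefinite order.

Now let the auxiliary pair $f$ have $y_f<0$, and let its tree path have length $\rho_f$. By the Cauchy–Schwarz inequality,
$$
a_fa_f^T\preceq\rho_f\sum_{f'\text{ on the path}}\frac{a_{f'}a_{f'}^T}{d_{f'}} .
$$
Remove $y_f$ and add $y_f\rho_f/d_{f'}$ to each edge $f'$ of the path. Again $\mathcal B^*(y)$ decreases. The added vector has $h$-value $y_f\rho_f^2$, equal to that of the removed term, so $h(y)$ does not decrease.

By Weyl's inequality, $\|[\cdot]_+\|_F$ is monotone in the semidefinite order. Hence we still have a certificate. All the additions are computed by subtree sums in the trees of Lemma 4.1. ■

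## 5 Primal-Dual Algorithm for EDMC

### 5.1 A Theorem of the Alternative

**Theorem 5.1** *Consider a system on $E$ with $u$ proportional to $b$. Let $\mu>0$ and $0<\xi\le1$, with $1/\xi$ moderate. In time $\tilde O(m)$ we can find either a $\mu$-certificate or a fast $F$ such that $X=FF^T$ satisfies*
$$
\|X\|_F\le(1+\xi)\mu,\qquad\operatorname{err}_f(X)\le\xi\quad\text{for all }f\in E .
$$

**Proof.** Scale as in Section 4 and construct the enlarged system. Put
$$
\Lambda=\big(8\alpha(1+240\alpha K)\big)^2,\qquad\theta=\frac{\xi}{4\Delta},
$$
and define $\delta$ by $4\delta+32\Lambda\Delta^2\delta/\theta=\xi/8$. Then $1/\delta$ is moderate and $\delta\le\min\{1/100,\xi/32\}$.

*One round.* Let $\omega$ be a probability vector on $E$. We find either a $\mu$-certificate or a matrix $X'$, with a fast factor, such that
$$
\|X'\|_F\le(1+\xi)\mu,\qquad\max_{f\in E}\frac{a_f^TX'a_f}{u_f}\le\Lambda,\qquad\sum_{f\in E}\omega_f\operatorname{err}_f(X')\le\frac\xi8. \tag{5.1}
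$$

Let $\omega_\phi$ be the total weight of the edges having an endpoint in the support of $\phi$. Spread this weight over the support by setting
$$
\tau(v)=\sum_\phi\omega_\phi\frac{\phi(v)}{\phi(V)} .
$$
Then $\tau(V)=\sum_\phi\omega_\phi\le2\Delta$. Take $\pi_f=\omega_f/2$ on $E$, and $\pi_f=\tau(v)/(4\Delta^2)$ on each pair owned by $v$. The total weight is at most $1$.

Apply Proposition 3.1. If it returns a certificate, use Lemma 4.3 and stop. Otherwise it returns $X=FF^T$. Let $p_v$ be the rows of $F$.

Estimate the auxiliary squared distances to relative error $1/4$. Let $S$ consist of $0$ and the vertices all of whose owned pairs have estimates at most $2u_f$. A vertex outside $S$ owns a pair with $\operatorname{err}_f(X)\ge1/2$. Since $\operatorname{err}_\pi(X)\le2\delta$, we get
$$
\tau(V\setminus S)\le16\Delta^2\delta. \tag{5.2}
$$

If $v\in S\setminus\{0\}$, then $\|p_v-p_{z_\phi}\|\le2\rho(v,z_\phi)$ whenever $\phi(v)>0$. The function in $\Phi_K$ gives $\|p_v-p_0\|\le2\rho(v,0)$. For distinct $v,v'\in S\setminus\{0\}$, take the least $k\ge1$ with $2^k\ge\rho(v,v')$. Both vertices lie in one support at level $k$. Thus
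$$
\|p_v-p_{v'}\|\le4\alpha2^k\le8\alpha\rho(v,v').
$$

Apply Lemma 4.2 with $\Gamma=8\alpha$, and put $X'=(RF)(RF)^T$. Item 2 of that lemma gives the second bound in (5.1). The first follows from
$$
\|RXR^T\|_F\le\|R\|_2^2\|X\|_F\le(1+\xi/4)(1+14\delta)\mu\le(1+\xi)\mu .
$$

A heavy function has $\phi(V\setminus S)\ge\theta\phi(V)/2$. By (5.2),
$$
\sum_{\phi\text{ heavy}}\omega_\phi\le\frac2\theta\,\tau(V\setminus S)\le\frac{32\Delta^2\delta}{\theta}.
$$
This bounds the weight of the edges whose length has changed. Each of them has error at most $\Lambda$. The unchanged edges contribute at most $4\delta$. The choice of $\delta$ gives the third bound in (5.1).

*Averaging.* Perform $r=\lceil4\Lambda\xi^{-1}\ln m\rceil$ rounds, stopping if a certificate appears. In round $t$, use Lemma 3.2 to obtain $z_{t,f}\in[0,\Lambda]$ with $|z_{t,f}-\operatorname{err}_f(X'_t)|\le\xi/8$. The weights for round $t$ are
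$$
\omega_{t,f}\ \propto\ \exp\Big(\sum_{t'<t}z_{t',f}/\Lambda\Big).
$$
By (5.1), $\sum_f\omega_{t,f}z_{t,f}\le\xi/4$. Since $e^x\le1+2x$ on $[0,1]$, the sum of the unnormalized weights grows by a factor of at most $1+\xi/(2\Lambda)$ per round. Hence, for every edge,
$$
\frac1r\sum_tz_{t,f}\le\frac{\Lambda\ln m}r+\frac\xi2\le\frac{3\xi}4 .
$$
By convexity, the average of the $X'_t$ has the required properties. Its factor is a scaled concatenation of a moderate number of fast matrices. Only the explicit vector $\omega$ passes from one round to the next, so the costs of the rounds add. ■

### 5.2 The Implicit Equation

To match a primal matrix with a multiplier, we lower the norm bound and widen the intervals at the same time.

**Algorithm 5.2**

- **Input:** $G$, $b$, and $0<\epsilon\le1/2$.
- **Initialization:** Put $\zeta=\epsilon^2/4$ and $\mu_0=n^3\max b$. Let $Q$ be the least integer with $(1+\zeta)^Q\ge16n^3$, and put $\xi=\zeta/(2Q+2)$.
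- **For** $j=0,1,\dots,Q$: apply Theorem 5.1 with tolerance $\xi$ and
$$
\mu_j=\mu_0(1+\zeta)^{-j},\qquad l=(1-2j\xi)b,\qquad u=(1+2j\xi)b .
$$
Stop at the first certificate $y$.
- **Output:** If $j=0$, report infeasibility. Otherwise scale $y$ so that $h(y)=\mu_j^2$, and return it with the factor $F$ from step $j-1$.

**Theorem 5.3** *Let $G$ be connected, $b>0$, and $0<\epsilon\le1/2$. Algorithm 5.2 uses an expected $m(\epsilon^{-1}\log(nU))^{O(1)}$ real arithmetic operations. With probability at least $1-1/n$, it either correctly reports that EDMC is infeasible, or returns $y\in\mathbb R^m$ and a fast $F$ such that $X=FF^T$ and $Y=[\mathcal A^*(y)]_+$ satisfy the following.*

1. *$|\mathcal A(X)-b|\le\epsilon b$ entrywise.*
2. *$\|X-Y\|_F\le\epsilon\|X\|_F$. Moreover, $\|\tilde X-Y\|_F\le\epsilon\|\tilde X\|_F$, where $\tilde X$ is the exact optimum of EDMC for the data $\mathcal A(X)$.*
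3. *$b^Ty-\frac12\|Y\|_F^2\ge\frac12(1-\epsilon^2)\|X\|_F^2$. If EDMC is feasible, then $\|X\|_F\le(1+\epsilon)\|X^*\|_F$.*

**Proof.** Both $Q$ and $1/\xi$ are moderate, which gives the running time. Since $u\le2b$, a matrix returned at step $j$ satisfies
$$
|\mathcal A(X)-b|\le2(j+1)\xi\,b\le\zeta b. \tag{5.3}
$$
On an edge with the largest $b_f$ this gives $2\|X\|_F\ge a_f^TXa_f\ge\frac12\max b$. A matrix returned at step $Q$ would have $\|X\|_F\le2\mu_Q\le\frac18\max b$, which is impossible. So the algorithm does find a certificate.

In any exact completion, each point lies within distance $n\sqrt{\max b}$ of $p_0$. Thus its Gram matrix $Z$ has $\|Z\|_F\le\operatorname{tr}Z\le\mu_0$. A certificate at step $0$ therefore proves infeasibility.

Suppose that the algorithm stops at step $j\ge1$. Item 1 follows from (5.3), which also shows that $X$ satisfies the interval constraints of step $j$ exactly. Furthermore, $\|X\|_F\le(1+\xi)\mu_{j-1}\le(1+\zeta)^2\mu_j$, so
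$$
\mu_j^2\ge(1-4\zeta)\|X\|_F^2=(1-\epsilon^2)\|X\|_F^2. \tag{5.4}
$$

After scaling, $h(y)=\mu_j^2$ and $\|Y\|_F<\mu_j$. By (2.2), every $Z\succeq0$ satisfying the constraints of step $j$ has
$$
\|Z-Y\|_F^2\le\|Z\|_F^2-\mu_j^2. \tag{5.5}
$$
Take $Z=X$ and then $Z=\tilde X$. Since $\|\tilde X\|_F\le\|X\|_F$, inequality (5.4) gives Item 2.

Next, $b^Ty\ge h(y)=\mu_j^2$, so $b^Ty-\frac12\|Y\|_F^2\ge\frac12\mu_j^2$. Taking $Z=X^*$ in (5.5) gives $\mu_j\le\|X^*\|_F$. Item 3 follows from (5.4) and $(1-\epsilon^2)(1+\epsilon)^2\ge1$. ■

**Corollary 5.4** *Suppose that EDMC is feasible, and let $X$ and $Y$ satisfy Items 1–3 of Theorem 5.3. Then both converge to $X^*$ as $\epsilon\to0$. If (1.2) has a solution $y^*$, and*
$$
\kappa=\frac{\sum_f|y^*_f|\,b_f}{\sum_fy^*_fb_f},
$$
*then*
$$
\max\big\{\|X-X^*\|_F,\ \|Y-X^*\|_F\big\}\le\sqrt{5\kappa\epsilon}\ \|X^*\|_F .
$$

**Proof.** The matrices $X$ are bounded. Each limit point is feasible and has norm at most $\|X^*\|_F$, so it equals $X^*$. Item 2 gives the convergence of $Y$.

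If $y^*$ exists, then $b^Ty^*=\|X^*\|_F^2$ and $\kappa\ge1$. Item 1 yields
$$
\langle X^*,X\rangle\ge\langle\mathcal A^*(y^*),X\rangle\ge(1-\kappa\epsilon)\|X^*\|_F^2 .
$$
Hence
$$
\|X-X^*\|_F^2\le\big((1+\epsilon)^2-1+2\kappa\epsilon\big)\|X^*\|_F^2\le5\kappa\epsilon\|X^*\|_F^2 .
$$
The same inner product bound gives $\|X\|_F\ge(1-\kappa\epsilon)_+\|X^*\|_F$. By (2.2) with $l=u=b$, and by Item 3,
$$
\|Y-X^*\|_F^2\le\|X^*\|_F^2-(1-\epsilon^2)\|X\|_F^2\le3\kappa\epsilon\|X^*\|_F^2 .\qquad\blacksquare
$$

**Remark 5.5** The hypothesis of [1, Corollary 5.3] provides a solution $y^*\ge0$, and so $\kappa=1$. Corollary 5.4 allows any pattern of signs. Given a bound on $\kappa$, it approximates $X^*$ at a cost polynomial in that bound. Theorem 5.3 itself covers instances such as Example 2.1, where $y^*$ does not exist.

**Remark 5.6** The implicit factor cannot be replaced by a factor with few columns. For a star centered at $0$ with unit data, $X^*=I$. Any $X\succeq0$ of rank $r$ that satisfies Item 1 has $\|X\|_F\ge\operatorname{tr}X/\sqrt r\ge(1-\epsilon)n/\sqrt r$. So Item 3 forces $r\ge n(1-\epsilon)^2/(1+\epsilon)^2$. In particular, random projection to low dimension preserves the distances but destroys the objective.

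## 6 Conclusion

For positive data on a connected graph, the representation $[\mathcal A^*(y)]_+$ of the minimum norm completion holds approximately on every feasible instance. The multiplier and a matching primal matrix can be found with high probability in time nearly linear in $m$, with polynomial dependence on $1/\epsilon$ and $\log U$.

The result is approximate, whereas the formula of [1] is exact within its range. The entrywise guarantee is for $X$, and $[\mathcal A^*(y)]_+$ is controlled only in the Frobenius norm. The exponents hidden in the running time are large. We have not analyzed finite precision or run numerical tests. Removing the dependence on $U$, and reducing the exponents enough for practical use, are left open.

## References

[1] S. Al-Homidan and H. Wolkowicz. Approximate and exact completion problems for Euclidean distance matrices using semidefinite programming. Report CORR 2004-15, University of Waterloo, 2004; *Linear Algebra Appl.*, 406:109–141, 2005. Theorem numbers refer to the report.

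[2] S. Arora, E. Hazan, and S. Kale. Fast algorithms for approximate semidefinite programming using the multiplicative weights update method. In *FOCS*, 2005.

[3] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*, 2007.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] F. V. Fomin, P. A. Golovach, M. S. Ramanujan, and S. Saurabh. Algorithms for Euclidean distance matrix completion: exploiting proximity to triviality. In *SoCG*, 2026. arXiv:2603.19447.

[6] H. Im, W. L. Jung, D. Torregrosa-Belén, and H. Wolkowicz. Projection, degeneracy, and singularity degree for spectrahedra. arXiv:2407.06408, version of June 2026.

[7] A. Jambulapati, Y. T. Lee, J. Li, S. Padmanabhan, and K. Tian. Positive semidefinite programming: mixed, parallel, and width-independent. arXiv:2002.04830, with the authors' notice of error.

[8] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26:189–206, 1984.

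[9] R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In *FOCS*, 2016. arXiv:1605.02353.

[10] M. Laurent. Polynomial instances of the positive semidefinite and Euclidean distance matrix completion problems. *SIAM J. Matrix Anal. Appl.*, 22:874–894, 2000.

[11] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 160:59–95, 2005.

[12] Y. T. Lee and S. Padmanabhan. An $\tilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. In *COLT*, 2020.

[13] J. Malick. A dual approach to semidefinite least-squares problems. *SIAM J. Matrix Anal. Appl.*, 26:272–284, 2004.

[14] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

[15] M. Ovsiankin. Computation and applications of Euclidean and normed representations of massive data. arXiv:2609.06329, 2026.

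[16] J. Sherman. Generalized preconditioning and undirected minimum-cost flow. In *SODA*, 2017.

[17] Z. Song and R. Zhang. A matrix Lee-Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

[18] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 40:1913–1926, 2011.

[19] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
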